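# Optimal Prediction of Transfer on Random Task Subsets in Smooth Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate models detect negative transfer by predicting the target loss after training with a random subset of $\alpha$ out of $k$ source tasks. We determine the accuracy that any method can reach from a given number of trainings. We take $k$ large, leave the model dimension unrestricted, and let each training report a loss with $k^{o(1)}$ bits. Our main theorem covers smooth learners that either minimize a strongly convex loss or take a fixed number of gradient steps. With about $k^r$ trainings, the minimax root mean squared error is $\Theta(\alpha^{-(3r+1)/2})$, and adaptive sampling cannot improve it. In particular, linear surrogates have worst-case error $\Theta(1/\alpha)$, while the best surrogate fitted from linearly many trainings has error $\Theta(1/\alpha^2)$. The fit is not computationally efficient. For least squares with covariate shift $\kappa$ and small error $\varepsilon$, we also determine the exponent of $k$ up to constant factors. Finally, selecting an $\varepsilon$-optimal subset takes $k^{\Omega(\min\{\alpha,\sqrt\kappa\log(1/\varepsilon)\})}$ trainings, even in regimes where linear surrogates predict to accuracy $\varepsilon$.

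## 1 Introduction

Multitask learning (MTL) trains a target task together with source tasks. Some combinations of sources make the target worse, which is called negative transfer. With $k$ sources, there are too many combinations to try.

Li, Nguyen and Zhang (2023) proposed to train on random subsets $S$ of size $\alpha$, record the target loss $f(S)$, and fit a linear surrogate $\sum_{i\in S}\theta_i$. They then select the tasks with small scores. Their analysis shows that nearly linearly many trainings recover the best linear surrogate, but it does not bound that surrogate's error. They set quadratic surrogates aside because fitting them takes $k^2$ trainings. They close by asking why linear models work, and whether adaptive sampling could make stronger models affordable.

Behind these questions is a single one: *how well can any method predict transfer from a given number of trainings?* We answer it for large $k$ and unrestricted model dimension, when each training reports a loss with $k^{o(1)}$ bits.

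*Our first result* concerns smooth learners. These include regularized logistic regression, and a fixed number of gradient steps on a smooth network with a shared encoder and task-specific heads. The worst-case errors are as follows.

| Trainings, up to factors in $\alpha$ | Polynomial surrogate with that many coefficients | Best possible method |
|---|---|---|
| $k$ | $\Theta(\alpha^{-1})$ | $\Theta(\alpha^{-2})$ |
| $k^2$ | $O(\alpha^{-3/2})$ | $\Theta(\alpha^{-7/2})$ |
| $k^r$ | $O(\alpha^{-(r+1)/2})$ | $\Theta(\alpha^{-(3r+1)/2})$ |

Thus $k^r$ trainings give the guarantee of a polynomial with $k^{3r}$ coefficients. The reason is that the leading interactions among tasks always have approximately low rank, whatever the dimension of the model.

*Our second result* shows how covariate shift changes the cost. Consider least squares with covariances between $I$ and $\kappa I$. Linear surrogates then have error $O(\kappa/\alpha)$. When $\kappa\ge\max\{\alpha,8\}$ and $\varepsilon$ is at most a small multiple of $\sqrt{\alpha/\kappa}$, reaching error $\varepsilon$ takes
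$$k^{\Theta(\min\{\alpha,\ (\kappa/\alpha)\log^2(1/\varepsilon)\})}$$
trainings, up to rounding of the exponent.

*Our third result* separates prediction from selection. Increasing $\alpha$ makes prediction easy, but finding a near-optimal subset remains hard, even with exact losses.

**Summary of Contributions.** First, we give the minimax error of transfer prediction for smooth learners. Second, we determine the effect of covariate shift in least squares. Third, we prove a lower bound for subset selection, which is nearly tight for exact, weighted trainings with a well-conditioned target. All bounds count trainings and not other computation.

**Organization.** Section 2 treats prediction, and Section 3 treats selection. Section 4 discusses related work, and Section 5 concludes. Appendix A contains the proofs.

## 2 Predicting Multitask Learning Performances at the Optimal Rate

We first define the problem, then construct the surrogate and bound its error. Lastly, we study covariate shift.

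### 2.1 Preliminaries

**Problem Setup.** Task $0$ is the target, and the sources are $[k]=\{1,\dots,k\}$. Let $f(S)$ be the target's validation loss after training on $S\cup\{0\}$. The transfer from $S$ is negative if $f(S)>f(\emptyset)$.

We write $|\cdot|$ for the Euclidean norm, and $\|h\|^2=\mathbb E\,h(S)^2$ for a uniformly random $S$ of size $\alpha$.

A *method* makes $n$ trainings on subsets of any size, chosen adaptively and possibly at random. It sees only the values $f(S)$, rounded to $B$ bits. It outputs a surrogate $\hat f$, and its *error* is $(\mathbb E\|\hat f-f\|^2)^{1/2}$. By Markov's inequality, error $\varepsilon$ misclassifies a transfer of magnitude at least $\gamma$ on at most an $\varepsilon^2/\gamma^2$ fraction of all $\alpha$-subsets, in expectation.

Our theorems hold for all sufficiently large $k$, with the other parameters fixed. We assume $B\to\infty$ and $B=k^{o(1)}$, for example $B=\lceil\log k\rceil$. The model dimension is arbitrary and may grow with $k$.

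**Smooth Learners.** Fix integers $r,T\ge1$ and a bound $M$. Call a map *smooth* if its derivatives of orders $0,\dots,3r+1$ at $x$ have operator norm at most $M(1+|x|)^M$. A *smooth learner* has $f(S)=V(x_S)$ for a smooth $V$, where $x_S$ is computed in one of two ways.

1. *Minimization.* The point $x_S$ minimizes $\sum_{i\in S\cup\{0\}}\ell_i$, where $\nabla^2\ell_i\succeq I$ and $\nabla\ell_i$ is smooth.
2. *Iteration.* We have $x_S=x_T$, where $x_0=0$ and, for smooth maps $G_{\nu,i}$,
$$x_\nu=\frac1{|S|+1}\sum_{i\in S\cup\{0\}}G_{\nu,i}(x_{\nu-1}).$$

The second form needs no convexity. It includes gradient descent with hard parameter sharing: let $x_\nu$ list the encoder's displacements up to step $\nu$. The head of task $i$ is a function of this list and of task $i$ alone, so it can be computed inside $G_{\nu,i}$, or inside $V$ for the target.

**Least Squares.** A *least-squares instance with shift $\kappa$* is the minimization learner with
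$$\ell_i(w)=(w-\beta_i)^\top\Sigma_i(w-\beta_i),\qquad I\preceq\Sigma_i\preceq\kappa I,\qquad \ell_i(0)\le1,$$
and $V(w)=|w-\beta|^2$, where $|\beta|\le1$. This is the pooled linear model analyzed by Li et al. (2023), with covariate shift allowed.

Let $H$ and $b$ be the averages of $\Sigma_i$ and $\Sigma_i\beta_i$ over $S\cup\{0\}$. The trained model is $w=H^{-1}b$. Its training loss is nonnegative, so
$$|w|^2\le b^\top H^{-1}b\le1,\qquad 0\le f\le4.\tag{1}$$

A *weighted training* minimizes $\sum_{i=0}^k\lambda_i\ell_i$ for a probability vector $\lambda$. We denote its performance by $f(\lambda)$.

### 2.2 Constructing the Surrogate Model

Our surrogate is a sum of interaction terms. Each term is either a table indexed by at most $r$ tasks, or an average of small tensor networks whose entries are looked up from at most $r$ tasks at a time. For $r=1$, every task thus has an embedding whose length does not depend on $k$ or on the model dimension. Rounding the entries gives a finite class $\mathcal G_r$, specified in Appendix A.1. This class depends only on $k,\alpha,r,M,T$.

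> **Algorithm 1.**
> 1. Draw $n$ independent uniform subsets of size $\alpha$ and train on each.
> 2. Return the member of $\mathcal G_r$ with the smallest squared error on these subsets.

### 2.3 Sample Complexity of Predicting Transfer

**Theorem 2.1.** *Let $r\ge1$, $\alpha\ge r+1$, $M\ge6$ and $T\ge r+2$. There are $c,C>0$, depending only on $r,M,T$, such that the following hold for either kind of smooth learner.*

*(a) Algorithm 1 with $n\ge C\alpha^Ck^r$ has error at most $C\alpha^{-(3r+1)/2}$.*

*(b) Every method with $n=o(k^{r+1}/B)$ has error at least $c\,\alpha^{-(3r+1)/2}$ on some instance.*

*(c) The best linear surrogate has error at most $C/\alpha$. For even $k$, its error is at least $c/\alpha$ on some instance.*

**Proof Overview.** We expand $f$ in fluctuations of averages over $S$. A task that enters a term once contributes a factor $\alpha^{-1/2}$. It acts on the rest of the term through vectors independent of it, so it can be compressed to a short embedding.

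A task that enters twice can write its identity into the model and erase it later. Such a task cannot be compressed, but it contributes a factor $\alpha^{-3/2}$. An unstructured interaction among $r+1$ tasks needs $r$ tasks that enter twice and one that enters once. This gives the exponent $(3r+1)/2$.

**Lemma 2.2.** *Let $k\ge\alpha^2$. Then $\log|\mathcal G_r|\le C\alpha^Ck^r$, and every smooth learner has $\min_{h\in\mathcal G_r}\|f-h\|\le C\alpha^{-(3r+1)/2}$. For $d\le3r$, the function $f$ is also within $C\alpha^{-(d+1)/2}$ of a polynomial of degree $d$ in the indicator vector of $S$.*

The lower bound hides one sign for each tuple of tasks.

**Lemma 2.3.** *Let $\mathcal W$ be a family of $q$-subsets of $[k]$. Consider instances $f_g$ with values in $[0,4]$, indexed by $g\in\{\pm1\}^{\mathcal W}$. For uniform $g$, put*
$$A^2=\mathbb E_S\sum_{W\in\mathcal W,\ W\subseteq S}\big(\mathbb E_g[g_Wf_g(S)]\big)^2.$$
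*If a method has error at most $\varepsilon$ on every $f_g$, then $A(A-\varepsilon)\le16\alpha^q\sqrt{2nB/k^q}$.*

**Remark.** Lemma 2.3 holds even if each training returns $B$ arbitrary bits about the instance, such as a sketch of its gradients.

### 2.4 Dependence on Covariate Shift

The constants in Theorem 2.1 hide the heterogeneity of the tasks. For least squares, we can make it explicit. Define
$$t=\frac\kappa\alpha,\qquad L=\log\frac1\varepsilon,\qquad R=\min\Big\{\alpha,\ tL^2+\frac{L}{\log(e+1/(tL))}\Big\}.$$

**Theorem 2.4.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for least squares with shift $\kappa\ge8$ and for $\varepsilon\le\varepsilon_0$. Here $c'>0$ depends only on $\alpha$ and $\varepsilon$.*

*(a) A linear surrogate fitted on $Ck/\varepsilon^2$ random subsets has error at most $Ct+\varepsilon$. A polynomial surrogate fitted on $Ck^{C(R+1)}/\varepsilon^2$ random subsets has error at most $\varepsilon$.*

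*(b) If $\varepsilon\le t^{-1/2}$ and $cR\ge1$, every method with worst-case error $\varepsilon$ makes at least $c'k^{\lfloor cR\rfloor}/B$ trainings.*

*(c) If $\kappa\ge\alpha^2$, every method with worst-case error $\varepsilon_0$ makes at least $c'k^\alpha/B$ trainings.*

Linear surrogates therefore succeed when $\kappa\ll\alpha$. When $\kappa\ge\alpha^2$, no method improves on the exponent of exhaustive training.

**Proof Overview.** For the upper bound, we regard $Hw=b$ as one linear system whose unknown is a function of $S$. On functions of degree $d$, this system has a preconditioner that preserves degree and gives condition number $O(1+td)$. Each step of an iterative solver raises the degree by one. Put
$$\Lambda(d)=d\log\big(1+1/\sqrt{td}\big).$$

**Lemma 2.5.** *Let $k\ge3\alpha$. In a least-squares instance, $f$ is within $Ct$ of a linear surrogate. For every $d\ge1$, it is within $Ce^{-\Lambda(d)/6}$ of a polynomial of degree $2d+1$. The constant $C$ is absolute.*

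For the lower bound, we build covariances from an electrical network on the lattice of subsets. Current reaches a node only if all of its elements are present in training.

**Lemma 2.6.** *Let $\kappa\ge8$, $r\ge1$ and $\tau,\eta>0$. Give each source either a type in $[K]$ or no type, and let $\mathcal W$ be the $r$-subsets of $[K]$. There are least-squares instances with shift $\kappa$ and $\Sigma_0\preceq4I$, indexed by $g\in[-1,1]^{\mathcal W}$, such that*
$$f_g(\lambda)=f_0(\lambda)+\sum_{W\in\mathcal W}g_W\phi_W(\lambda).\tag{2}$$
*Here $f_0$ varies by at most $\eta$, and the functions $\phi_W\ge0$ do not depend on $g$. If some type in $W$ has weight zero, then $\phi_W(\lambda)=0$. If every type in $W$ has total weight $4\tau/\kappa$ and all other types have weight zero, then, for an absolute $c>0$,*
$$\phi_W(\lambda)\ge c\big(1+1/\sqrt{\tau r}\big)^{-36r}.\tag{3}$$

## 3 Subset Selection for Multitask Learning

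We now turn to choosing the sources. A method *selects to accuracy $\varepsilon$* if, with probability at least $2/3$, it outputs a subset $\hat S$ with
$$f(\hat S)\le\min_{|S|=\alpha}f(S)+\varepsilon.$$
In this section, the method may use weighted trainings and sees their losses exactly.

**Theorem 3.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for least squares with shift $\kappa\ge8$ and $\Sigma_0\preceq4I$, and for $\varepsilon\le\varepsilon_0$.*

*(a) Suppose $r=\lfloor c\min\{\alpha,\sqrt\kappa\log(1/\varepsilon)\}\rfloor\ge1$. Selection to accuracy $\varepsilon$ takes at least $c'k^r/\log k$ trainings in the worst case, where $c'>0$ depends only on $\alpha$.*

*(b) It can be done with $k^{C\min\{\alpha,\sqrt\kappa\log(\kappa/\varepsilon)\}}$ trainings.*

The exponents have the same order when $\varepsilon\le1/\kappa$. Now take $\alpha$ to be a large multiple of $\kappa/\varepsilon$. By Theorem 2.4, a linear surrogate predicts to accuracy $\varepsilon$ from $O(k/\varepsilon^2)$ trainings. Selection still takes $k^{\Omega(\sqrt\kappa\log(1/\varepsilon))}$. Accuracy on held-out subsets therefore does not certify the subset that a surrogate selects.

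**Proof Overview.** By (2), each training is one linear measurement of $g$. We hide one helpful tuple among harmful tuples with Gaussian strengths. Copies of the helpful tasks can fill most of a chosen subset, although they almost never fill a random one. The upper bound measures derivatives at the single-task solution and continues them analytically.

## 4 Related Work

**Surrogate Models.** Standley et al. (2020) and Fifty et al. (2021) predict transfer from pairwise affinities. Ilyas et al. (2022) introduced linear datamodels, and Li et al. (2023) brought them to MTL. Saunshi et al. (2022) identify the linear residual with the Fourier weight above degree one and show how to estimate it. Zhang, Duan and Zhang (2026) relate linear surrogates to influence functions and propose kernel surrogates. Heidari et al. (2026) fit tensor-network datamodels, which resemble our class $\mathcal G_1$. We know of no earlier minimax rate for these problems.

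**Attribution and Selection.** Rubinstein and Hopkins (2025) bound the error of influence functions and Newton steps. Gunn (2026) predicts small deletions to vanishing error under a stability assumption, by differentiating through training. Hu et al. (2024) show how additive scores fail to find influential subsets. Mansour et al. (2021) select source weights by training on a cover of the simplex. Eskenazis and Ivanisvili (2022) learn bounded low-degree functions on the unbiased cube from logarithmically many samples. Our lower bounds concern the different regime $\alpha\ll k$.

**Techniques.** Lemma 2.2 combines the expansions of von Mises (1947) and Hoeffding (1948), hierarchical tensor truncation (Grasedyck, 2010), and Maurey's sampling argument (Pisier, 1981). Its compression step extends the fact that matrices of bounded max-norm can be learned from linearly many entries (Srebro and Shraibman, 2005). The $O(1/\alpha)$ bound for linear surrogates is the usual first-order expansion.

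Lemma 2.5 adapts the Chebyshev argument of Demko, Moss and Smith (1984). The network in Lemma 2.6 resembles the learning graphs of Belovs (2012). The testing argument in Theorem 3.1 follows Arias-Castro, Candès and Davenport (2013).

## 5 Conclusion

For smooth learners and large $k$, each further factor of $k$ in trainings reduces the optimal prediction error by a factor of $\alpha^{3/2}$. Uniform sampling attains this rate, and linear surrogates do not.

Several questions remain. Algorithm 1 searches a large class, and its constants grow quickly with $\alpha$ and $T$. Can the rate $\alpha^{-2}$ be reached in polynomial time, or at practical values of $k$? Our results do not cover nonsmooth networks, and our hard instances have dimension polynomial in $k$. Theorem 2.4(b) leaves open the range $\varepsilon>\sqrt{\alpha/\kappa}$. We also do not know whether Theorem 3.1(b) holds with unweighted trainings.

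## References

- Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Belovs, A. (2012). Span programs for functions with constant-sized 1-certificates. *STOC*.
- Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.*
- Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.
- Fifty, C. et al. (2021). Efficiently identifying task groupings for multi-task learning. *NeurIPS*.
- Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*
- Grasedyck, L. (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*
- Gunn, S. (2026). How to sketch a learning algorithm. arXiv:2604.07328.
- Heidari, F., Arefin, M. R., Jaburi, L. and Rabusseau, G. (2026). Tensor network datamodels for training data attribution. arXiv:2610.24721.
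- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Hu, Y., Hu, P., Zhao, H. and Ma, J. (2024). Most influential subset selection: challenges, promises, and beyond. arXiv:2409.18153.
- Ilyas, A. et al. (2022). Datamodels: predicting predictions from training data. *ICML*.
- Li, D., Nguyen, H. L. and Zhang, H. R. (2023). Identification of negative transfers in multitask learning using surrogate models. *TMLR*.
- Mansour, Y. et al. (2021). A theory of multiple-source adaptation with limited target labeled data. *AISTATS*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Rubinstein, I. and Hopkins, S. (2025). On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.
- Saunshi, N. et al. (2022). Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.
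- Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.
- Standley, T. et al. (2020). Which tasks should be learned together in multi-task learning? *ICML*.
- von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.*
- Zhang, Z., Duan, M. and Zhang, H. R. (2026). Efficient estimation of kernel surrogate models for task attribution. *ICLR*.

## A Complete Proofs

### A.1 Proof of Lemma 2.2

Here $C$ denotes constants depending only on $r,M,T$, and $D=3r$. Let $\omega_1,\dots,\omega_\alpha$ be independent and uniform in $[k]$, and run the learner on this list, repeats included. Until Step 5, norms are taken over these independent variables.

**Step 1: Trees.** A *node* is a multilinear map with zero or more vector arguments. It is *fixed* if it is deterministic with operator norm at most $C$. It is *random* if it equals $\alpha^{-1}\sum_jZ(\omega_j)$, where $\mathbb EZ=0$ and $Z$ has operator norm at most $C$.

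A *tree* is the vector or scalar obtained by composing at most $C$ nodes along a rooted tree. Its *order* is its number of random nodes. A tree $y$ of order $\nu$ is bounded by a constant and satisfies
$$\mathbb E|y|^{2m}\le C_m\alpha^{-m\nu}\quad\text{for every integer }m\ge1.\tag{4}$$
To see this, expand $\langle y,y\rangle^m$ as an average of $\alpha^{2m\nu}$ bounded terms. A term in which some index $j$ occurs exactly once is linear in a centered independent factor, so it has mean zero. At most $C_m\alpha^{m\nu}$ terms remain.

**Step 2: Expansion.** Call a random vector *expandable* if it is bounded by $C$ and lies within $C\alpha^{-(D+1)/2}$, in $L^2$, of a sum of at most $C$ trees of order at most $D$.

Suppose $X$ is expandable. Write $X=\bar x+Y+E$, where $\bar x$ is deterministic, $Y$ collects the trees of positive order, and $E$ is the remainder. For smooth maps $G_i$, let $\hat G=(G_0+\sum_jG_{\omega_j})/(\alpha+1)$. All points involved lie in a ball of constant radius, so Taylor's theorem gives
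$$\hat G(X)=\sum_{l=0}^D\frac1{l!}\partial^l\hat G(\bar x)[Y,\dots,Y]+O\big(|E|+|Y|^{D+1}\big).\tag{5}$$
Each $\partial^l\hat G(\bar x)$ is a fixed node plus a random node. Multiply out, and use (4) to move trees of order above $D$ into the remainder. This shows that $\hat G(X)$ is expandable. By induction, so is the output of an iterative learner.

For a minimizing learner, take $G_i=\nabla\ell_i$. Let $\bar x$ solve $\mathbb E\hat G(\bar x)=0$, and put $\bar H=\mathbb E\,\partial\hat G(\bar x)\succeq I$. Strong convexity gives $|\bar x|,|x_S|\le M$.

We choose $Y=y_1+\dots+y_D$, with $y_\nu$ a sum of trees of order $\nu$. The part of (5) of order $\nu$ is $\bar Hy_\nu+z_\nu$, where $z_\nu$ is built from nodes and from $y_1,\dots,y_{\nu-1}$. Set $y_\nu=-\bar H^{-1}z_\nu$ recursively. Then $\hat G(\bar x+Y)$ has $L^2$ norm $O(\alpha^{-(D+1)/2})$. Since $|x_S-\bar x-Y|\le|\hat G(\bar x+Y)|$, the vector $x_S$ is expandable.

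In both cases, applying (5) to $V$ shows that $f$ is expandable.

**Step 3: Discarding small terms.** Take a scalar tree of order $\nu\ge1$ in the expansion of $f$, and expand its random nodes. Group the terms by the partition $\pi$ that records which nodes receive the same index $j$. The tree becomes
$$\alpha^{-\nu}\sum_\pi\ \sum_{j_1,\dots,j_{|\pi|}\text{ distinct}}K_\pi(\omega_{j_1},\dots,\omega_{j_{|\pi|}}),$$
where the bounded kernel $K_\pi$ has one variable for each block.

For a set $J$ of blocks, let $K'_{\pi,J}$ be the average of $K_\pi$ over the variables outside $J$. Center it in each variable of $J$ to obtain $K_{\pi,J}$. Then $K_\pi=\sum_JK_{\pi,J}$. Let $U_{\pi,J}$ be the contribution of $K_{\pi,J}$ to the tree. It vanishes unless $J$ contains every singleton block.

Suppose $\pi$ has $a$ singletons, $q$ larger blocks in $J$, and $q'$ larger blocks outside $J$. Then $\nu\ge a+2q+2q'$. The indices outside $J$ give a multiplicity of at most $\alpha^{q'}$. Terms that use different sets of indices in $J$ are orthogonal. Hence
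$$\|U_{\pi,J}\|\le C\alpha^{-\nu+q'+(a+q)/2}\le C\alpha^{-(a+3q)/2}.$$
Discard all terms with $a+3q\ge3r+1$. Each remaining term has either $a=0$ and $q\le r$, or $a\ge1$ and $q\le r-1$.

**Step 4: Compression.** Put $\delta=\alpha^{-(3r+1)/2}$. The linear map $K'_{\pi,J}\mapsto U_{\pi,J}$ does not depend on the instance. It has norm at most one, because it sums at most $\alpha^\nu$ terms and divides by $\alpha^\nu$. It therefore suffices to describe each remaining $K'_{\pi,J}$ to accuracy $C\delta$ with $k^r(C/\delta)^C$ bits.

If $a=0$, round its table of at most $k^r$ values.

If $a\ge1$, treat separately each of the at most $k^{r-1}$ values of the $q$ larger-block variables in $J$. The resulting function of the singleton variables is an average of *networks*. A network is a composition of bounded multilinear maps along a tree, in which each variable enters exactly one node. Sampling $\lceil\delta^{-2}\rceil$ networks from this average gives expected squared error at most $C\delta^2$. So it suffices to describe one network with $k(C/\delta)^C$ bits.

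Cut an edge of the network. Its value is $\langle u,v\rangle$, where $v$ is computed below the edge and $u$ is determined by the rest. These vectors are bounded, and they are independent because they involve disjoint variables. Let $\Pi$ project onto the top $N=\lceil\delta^{-2}\rceil$ eigenvectors of $\mathbb Evv^\top$. This matrix has trace at most $C$, so its remaining eigenvalues are at most $C/N$. Therefore
$$\mathbb E\langle u,(I-\Pi)v\rangle^2\le C/N\le C\delta^2.$$
Insert such a projection on every edge in turn. This increases no operator norm, so the total error is at most $C\delta$.

In orthonormal bases of the projected spaces, each node is an array of at most $N^C$ bounded entries for each of the $k$ values of its variable. Rounding these entries to multiples of $\delta/(CN^C)$ gives the required description.

**Step 5: Returning to subsets.** Round the constant term too, and form all functions that have the descriptions above. Average each one over the orderings of $S$, and clip it to the constant range of $f$. This defines $\mathcal G_r$.

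For $k\ge\alpha^2$, the $\omega_j$ are distinct with probability at least $1/2$. Passing to subsets thus at most doubles squared errors, which proves the first claim.

For the second claim, keep only the trees of order at most $d$ in Step 2. Averaged over orderings, they form a polynomial of degree at most $d$. The other trees are bounded by (4). ∎

### A.2 Proofs of Lemma 2.3 and Theorem 2.1

**Proof of Lemma 2.3.** Put $a(S,W)=\mathbf 1\{W\subseteq S\}\,\mathbb E_g[g_Wf_g(S)]$ and $h_g(S)=\sum_Wa(S,W)g_W$. Averaging over $g$ and $S$ gives
$$\mathbb E\,h_g^2=\mathbb E\,f_gh_g=A^2.$$

Fix the method's randomness and clip its output to $[0,4]$. There are at most $2^{nB}$ possible outputs. For each output $\psi$, we have $\mathbb E_S[\psi h_g]=\sum_Wg_W\psi_W$ for coefficients satisfying
$$|\psi_W|\le16\Pr[W\subseteq S]\le16(\alpha/k)^q.$$
Thus $\sum_W\psi_W^2\le256\alpha^{2q}/k^q$. The maximal inequality for Rademacher sums gives $\mathbb E\,\hat fh_g\le16\alpha^q\sqrt{2nB/k^q}$. By Cauchy–Schwarz, $\mathbb E(f_g-\hat f)h_g\le\varepsilon A$. Adding these two bounds proves the lemma. ∎

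**Proof of Theorem 2.1(a).** We use a standard consequence of Bernstein's inequality and a union bound. For bounded responses, least squares over a finite bounded class $\mathcal G$ has expected squared error
$$O\Big(\min_{h\in\mathcal G}\|h-f\|^2+\frac{\log(2|\mathcal G|)}n\Big).$$
Apply this to the rounded losses and use Lemma 2.2. The rounding error vanishes as $B\to\infty$.

**Proof of (b).** Index coordinates by the sets $U\subseteq[k]$ with $|U|\le r$. Let $g$ assign a sign to every $(r+1)$-subset. For a source $i$, define $X_i$ as follows.

- If $i\notin U$ and $|U|<r$, it swaps $e_U$ and $e_{U\cup\{i\}}$.
- If $i\notin U$ and $|U|=r$, it multiplies $e_U$ by $\mathbf 1\{g_{U\cup\{i\}}=1\}$.

This matrix is symmetric, has nonnegative entries, and has norm at most one. Set $X_0=0$, $\Sigma_i=2I-X_i$, $\Sigma_i\beta_i=e_\emptyset$ and $\beta=0$. This is a least-squares instance with shift $3$, and it is smooth with $M=6$.

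A gradient step of size $1/4$ on task $i$ is $x\mapsto(X_ix+e_\emptyset)/2$. With $X=\sum_{i\in S}X_i/(\alpha+1)$, the loss after $T$ steps is
$$f_g(S)=\sum_{0\le m,m'<T}2^{-m-m'-2}\,e_\emptyset^\top X^{m+m'}e_\emptyset.$$
Exact minimization is the case $T=\infty$. In both cases, $f_g(S)$ is a sum of nonnegative weights over closed walks from $\emptyset$.

Let $W\subseteq S$ have size $r+1$. Changing $g_W$ from $-1$ to $1$ removes no walk. It adds a walk of length $2r+1$, which inserts $r$ elements of $W$, takes the loop of the last element, and returns. Since $T\ge r+2$, the loss rises by at least $2^{-2r-3}(\alpha+1)^{-2r-1}$. In Lemma 2.3 with $q=r+1$, we therefore have
$$A^2\ge c\binom{\alpha}{r+1}\alpha^{-4r-2}\ge c''\alpha^{-3r-1},$$
where $c''>0$ depends only on $r$. If $nB=o(k^{r+1})$, the lemma gives $\varepsilon\ge A-o(1)$.

**Proof of (c).** The upper bound is Lemma 2.2 with $d=1$, since constants are linear on subsets of a fixed size.

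For the lower bound, take one dimension with $\Sigma_i=1$ and $\beta=\beta_0=0$. Let $\beta_i=1$ for half the sources and $\beta_i=-1$ for the rest. Either kind of learner can produce $f(S)=(\sum_{i\in S}\beta_i)^2/(\alpha+1)^2$. This function is invariant under a transitive group of permutations, so its best linear approximation is constant. Its variance tends to $2\alpha(\alpha-1)/(\alpha+1)^4$ as $k\to\infty$. ∎

### A.3 Proof of Lemma 2.5

We first let the tasks $\omega_1,\dots,\omega_\alpha$ be independent, with arbitrary distributions. Let $\mathcal X_d$ be the span of the functions that depend on at most $d$ of them. Let $E_j$ average over $\omega_j$. The Hoeffding decomposition gives
$$\sum_j\|u-E_ju\|^2\le d\|u\|^2\qquad(u\in\mathcal X_d).\tag{6}$$

**Step 1: The trained model.** Write $H=H_0+\sum_jA_j$, where $A_j=(\Sigma_{\omega_j}-I)/(\alpha+1)$. Then $H_0\succeq I$ is deterministic and $0\preceq A_j\preceq tI$. Also $b\in\mathcal X_1$.

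Put $\|u\|_H^2=\mathbb E\,u^\top Hu$, and let $u_d$ be the projection of $w$ onto $\mathcal X_d$ in this norm. We claim that
$$\|w-u_d\|_H\le5e^{-\varphi(d)}\|w-u_0\|_H,\qquad\varphi(d)=d\log\big(1+1/\sqrt{8td}\big).\tag{7}$$

Put $x=\sqrt{2td}$ and define
$$G_0=H_0+\sum_j(\mathbb EA_j)E_j,\qquad G=G_0+x^2I.$$
These operators are positive definite and preserve every $\mathcal X_l$. The form $\|u\|_{G_0}^2$ is obtained from $\|u\|_H^2$ by replacing each $\|A_j^{1/2}u\|^2$ with $\|A_j^{1/2}E_ju\|^2$. For $u\in\mathcal X_{2d}$, the triangle inequality and (6) give $\big|\|u\|_H-\|u\|_{G_0}\big|\le x\|u\|$. Consequently,
$$\|u\|_H\le\min\{\sqrt2,1+x\}\|u\|_G,\qquad\|u\|_G\le(1+2x)\|u\|_H.$$
The product of these two factors is at most $1+4x$.

Let $\Pi$ be the $L^2$ projection onto $\mathcal X_{2d}$. On that space, $F=G^{-1}\Pi H$ is self-adjoint for the $H$ inner product and has condition number at most $(1+4x)^2$. A rescaled Chebyshev polynomial $P$ of degree $d$ therefore has $P(0)=1$ and
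$$|P|\le2\big(1+1/(2x)\big)^{-d}=2e^{-\varphi(d)}$$
on the spectrum of $F$.

Let $z=u_{2d}-u_0$. Then $Fz=G^{-1}(b-Hu_0)\in\mathcal X_1$, and $F$ raises degree by at most one. Hence $u_{2d}-P(F)z\in\mathcal X_d$, and
$$\|u_{2d}-u_d\|_H\le\|P(F)z\|_H\le2e^{-\varphi(d)}\|w-u_0\|_H.$$

Sum this bound over $d,2d,4d,\dots$, noting that $u_l=w$ for $l\ge\alpha$. We have $\varphi(2d)\ge\sqrt2\,\varphi(d)$ and $\sum_{i\ge0}e^{1-2^{i/2}}<2.5$, which gives (7) when $\varphi(d)\ge1$. When $\varphi(d)<1$, the claim is trivial.

**Step 2: Higher degrees.** For $h\ge0$, put $\Phi_h=b^\top(H+hI)^{-1}b$. By (1),
$$\big|(\Phi_0-\Phi_h)/h-|w|^2\big|\le h\qquad(h>0).$$
Step 1 also applies to $H+hI$. By (1), the last factor in (7) is at most one, and $|b^\top v|^2\le v^\top(H+hI)v$ for every $v$. Thus $\Phi_h$ is within $5e^{-\varphi(d)}$ of $\mathcal X_{d+1}$.

Choose $h=e^{-\varphi(d)/2}$. Then $f=|w|^2-2\beta^\top w+|\beta|^2$ is within $21e^{-\varphi(d)/2}$ of $\mathcal X_{d+1}$. Concavity of the logarithm gives $\varphi(d)\ge\Lambda(d)/3$.

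**Step 3: Degree one.** We may assume $t\le1$. The constant $u_0$ minimizes the expected training loss, so $\sum_j\mathbb E\ell_{\omega_j}(u_0)\le\alpha+1$. Also $|u_0|\le1$.

The residual $b-Hu_0$ equals $\sum_j\xi_j$, where $\xi_j$ is the centered version of $\Sigma_{\omega_j}(\beta_{\omega_j}-u_0)/(\alpha+1)$. These vectors are independent and satisfy $|\xi_j|\le4t$. Since $|\Sigma_i(\beta_i-u_0)|^2\le\kappa\ell_i(u_0)$, they also satisfy $\sum_j\mathbb E|\xi_j|^2\le t$. Hence
$$\|w-u_0\|_H^2\le t,\qquad\mathbb E|w-u_0|^4\le\mathbb E\Big|\sum_j\xi_j\Big|^4\le3t^2+16t^3.$$
By (7), $\|w-u_1\|\le15t$. Now write
$$f=|u_0-\beta|^2+2\langle u_0-\beta,u_1-u_0\rangle+2\langle u_0-\beta,w-u_1\rangle+|w-u_0|^2.$$
The first two terms lie in $\mathcal X_1$, and the last two have norm $O(t)$.

**Step 4: Returning to subsets.** We use the following standard facts (see Filmus, 2016). For $\alpha\le k/2$, the functions on $\alpha$-subsets split orthogonally into pairwise non-isomorphic irreducible representations $\mathcal V_0,\dots,\mathcal V_\alpha$ of the symmetric group. The sum $\mathcal V_0\oplus\dots\oplus\mathcal V_l$ consists of the polynomials of degree at most $l$. If $S'$ differs from $S$ by a random swap, then
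$$\tfrac12\mathbb E\big(h(S)-h(S')\big)^2=\frac{l(k-l+1)}{\alpha(k-\alpha)}\|h\|^2\ge\frac l\alpha\|h\|^2\qquad(h\in\mathcal V_l).$$

Choose $\alpha$ disjoint triples in $[k]$ at random, and draw $\omega_j$ uniformly from the $j$th triple. The resulting subset is uniform. Let $Q(h)$ be the squared distance from the restriction of $h$ to $\mathcal X_d$, averaged over the triples. This quadratic form is permutation invariant. By Schur's lemma, $Q(h)=\sum_lq_l\|h_l\|^2$, where $h_l$ is the component of $h$ in $\mathcal V_l$.

Take a unit vector $h\in\mathcal V_l$. Resampling $\omega_j$ makes a swap with probability $2/3$, so the average of $\sum_j\|h-E_jh\|^2$ is at least $2l/3$. Every restriction of $h$ has degree at most $l$, so this average is at most $d(1-q_l)+lq_l$. It follows that $q_l\ge1/3$ for $l\ge2d$.

Thus the squared distance from $f$ to the polynomials of degree $2d-1$ is at most $3Q(f)$. Combine this with Step 3 for $d=1$, and with Step 2 for $d+1$ in place of $d$. ∎

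### A.4 Proof of Lemma 2.6

**Step 1: The network.** Index coordinates by the sets $U\subseteq[K]$ with $|U|\le r$. Put $\Omega=\max\{1,\sqrt\tau\}$ and
$$\pi_0=\pi_r=\Omega,\qquad\pi_j=\min\{j,r-j\}^{-1/2}\quad(0<j<r),\qquad\gamma_j=\tfrac12\sqrt{\min\{j+1,r-j\}}.$$
For $|U|=j<r$ and $i\notin U$, define
$$z_{U,i}=\sqrt{\frac{\gamma_j}{\pi_j(r-j)}}\,e_U-\sqrt{\frac{\gamma_j}{\pi_{j+1}(j+1)}}\,e_{U\cup\{i\}},\qquad P_i=\sum_Uz_{U,i}z_{U,i}^\top.$$
We have $\pi_j(r-j)\ge\sqrt{r-j}$ and $\pi_{j+1}(j+1)\ge\sqrt{j+1}$, so $|z_{U,i}|\le1$. For fixed $i$, these vectors have disjoint supports. Hence $0\preceq P_i\preceq I$.

For $|W|=r$ and $s\in[1,2]$, let $v=(sI+\tau\sum_{i\in W}P_i)^{-1}e_\emptyset$. We claim that
$$v(W)\ge\tfrac19\big(1+1/\sqrt{\tau r}\big)^{-18r}.\tag{8}$$

The vector $v$ is supported on subsets of $W$. By symmetry, $v(U)=y_j\big(\pi_j/\binom rj\big)^{1/2}$ for $U\subseteq W$ of size $j$, for some numbers $y_j$. Define the currents $I_j=\tau\gamma_j(y_j-y_{j+1})$ for $0\le j<r$, and set $I_r=0$ and $I_{-1}=\sqrt\Omega$. The linear system becomes
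$$I_{j-1}=I_j+s\pi_jy_j\quad(0\le j\le r),\qquad y_j=y_{j+1}+\frac{I_j}{\tau\gamma_j}\quad(0\le j<r).$$

Run these recursions downward from $j=r$. Every quantity produced is a positive multiple of $y_r$, so $y_r>0$. Track the maximum of the latest $y$ and the latest $I/\sqrt\tau$. An update of $I$ multiplies it by at most $1+2\pi_j/\sqrt\tau$. An update of $y$ multiplies it by at most $1+1/(\gamma_j\sqrt\tau)$.

Each integer occurs at most twice as $\min\{j,r-j\}$ and at most twice as $\min\{j+1,r-j\}$. With $\rho=\Omega/\sqrt\tau=\max\{1,\tau^{-1/2}\}$, we obtain
$$\sqrt{\Omega/\tau}\le y_r(1+2\rho)^2\prod_{l=1}^r\Big(1+\frac2{\sqrt{\tau l}}\Big)^4.$$
Since $v(W)=\sqrt\Omega\,y_r$ and $\rho/(1+2\rho)^2\ge1/(9\rho)$, it follows that
$$v(W)\ge\frac19\prod_{l=1}^r\Big(1+\frac1{\sqrt{\tau l}}\Big)^{-9}.$$
Finally, $\log(1+1/\sqrt{\tau l})\le\sqrt{r/l}\,\log(1+1/\sqrt{\tau r})$ and $\sum_l\sqrt{r/l}\le2r$. This proves (8).

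**Step 2: The instance.** Let $\Delta$ be the positive diagonal matrix with $\Delta_{UU}^{-2}=3/4$ for $|U|<r$ and $\Delta_{WW}^{-2}=(3+g_W)/4$ for $|W|=r$. Then $I\preceq\Delta^2\preceq2I$.

Let $P^{(i)}$ be the matrix of task $i$'s type, and set $P^{(i)}=0$ for the target and for sources without a type. Put $\vartheta(s)=\sin(\pi(s-1))/\pi$.

Take a direct sum of $J\ge2$ blocks, one for each $s\in\{1+1/J,\dots,2\}$. In block $s$, set
$$\Sigma_i=\Delta\Big(sI+\frac\kappa4P^{(i)}\Big)\Delta,\qquad\Sigma_i\beta_i=\frac{\vartheta(s)}{\sqrt J}\Delta e_\emptyset,\qquad\beta=\sqrt{\frac3{4J}}\,\vartheta'(s)e_\emptyset.$$
Then $I\preceq\Sigma_i\preceq(4+\kappa/2)I\preceq\kappa I$ and $\Sigma_0\preceq4I$. Also $\ell_i(0)\le1$ and $|\beta|\le1$.

Put $v_s=(sI+\frac\kappa4\sum_i\lambda_iP^{(i)})^{-1}e_\emptyset$, which does not depend on $g$. Block $s$ of the trained model is $\vartheta(s)\Delta^{-1}v_s/\sqrt J$. Expanding its squared distance to $\beta$ gives (2), with
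$$\phi_W=\frac1{4J}\sum_s\vartheta(s)^2v_s(W)^2,\qquad f_0=|\beta|^2+\frac3{4J}\sum_s\Big(\vartheta(s)^2|v_s|^2-2\vartheta(s)\vartheta'(s)v_s(\emptyset)\Big).$$

Because $\frac d{ds}v_s(\emptyset)=-|v_s|^2$, the summand in $f_0$ equals $-\frac d{ds}[\vartheta(s)^2v_s(\emptyset)]$. Its integral over $[1,2]$ is zero, and it is Lipschitz in $s$ with an absolute constant. Thus $f_0=|\beta|^2+O(1/J)$ uniformly in $\lambda$. Choose $J$ so that $f_0$ varies by at most $\eta$.

If a type has weight zero, then $v_s$ vanishes on all sets containing it. This gives the claim that $\phi_W=0$. Inequality (3) follows from (8) and $J^{-1}\sum_s\vartheta(s)^2=1/(2\pi^2)$. ∎

### A.5 Proof of Theorem 2.4

By concavity, $\Lambda(ad)\ge\sqrt a\,\Lambda(d)$ for $a\ge1$. Let $r_*$ be the positive real solution of $\Lambda(r_*)=L$. With $x=tr_*$, this equation reads $x\log(1+x^{-1/2})=tL$. Its left side has order $\sqrt x$ for $x\ge1$, and order $x\log(e+1/x)$ for $x\le1$. Inverting in each range gives
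$$r_*\asymp tL^2+\frac L{\log(e+1/(tL))}.$$

**(a)** The polynomials of degree $D$ on $\alpha$-subsets form a space of dimension at most $k^D$. Estimate the coefficients of $f$ in an orthonormal basis by sample means. Each estimate has variance at most $16/n$. Apart from rounding, the expected squared error is thus at most the squared approximation error plus $16k^D/n$. Apply Lemma 2.5 with $D=1$, and with $D=\min\{\alpha,2\lceil Cr_*\rceil+1\}$. Degree $\alpha$ represents $f$ exactly.

**(b)** Let $r=\lfloor cR\rfloor$. Give $K=\lfloor kr/\alpha\rfloor$ sources distinct types, and give the others no type. Apply Lemma 2.6 with $\tau=\kappa/(4(\alpha+1))\ge t/8$. If the typed tasks in $S$ are exactly $W$, then (3) gives
$$\mathbb E_g[g_Wf_g(S)]=\phi_W(S)\ge c_1e^{-108\Lambda(r)}\ge c_1\varepsilon^{1/4},$$
where $c_1$ is absolute and $c$ is chosen small enough.

As $k\to\infty$, the number of typed tasks in $S$ tends to a binomial variable with mean and mode $r$ and variance at most $r$. By Chebyshev's inequality, it equals $r$ with probability at least $1/(10\sqrt r)$.

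We also have $r\le(1+t)L^2\le2L^2/\varepsilon^2$. In Lemma 2.3 with $q=r$, we therefore get, for an absolute $c_2>0$,
$$A\ge c_2\varepsilon^{3/4}L^{-1/2}\ge2\varepsilon$$
when $\varepsilon_0$ is small. The lemma gives $nB\ge\varepsilon^4k^r/(128\alpha^{2r})$.

**(c)** Use the same construction with $r=\alpha$ and $K=k$. Every $S$ now belongs to $\mathcal W$, and $\Lambda(\alpha)\le\alpha/\sqrt\kappa\le1$. Thus $A$ is at least an absolute constant. Take $\varepsilon_0$ at most half this constant and apply Lemma 2.3. ∎

### A.6 Proof of Theorem 3.1

**(a)** Put $m=\lfloor\alpha/r\rfloor$. Create $K=\lfloor(k-\alpha)/m\rfloor$ types with $m$ sources each, leaving at least $\alpha$ sources without a type. Apply Lemma 2.6 with
$$\eta=\frac\varepsilon4,\qquad\tau=\frac{\kappa m}{4(\alpha+1)}\ge\frac\kappa{16r}.$$
Let $S_W$ consist of all sources with types in $W$, padded to size $\alpha$ with sources that have no type. For small $c$ and $\varepsilon_0$, inequality (3) gives
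$$\phi_W(S_W)\ge c_1e^{-144r/\sqrt\kappa}\ge12\varepsilon.$$
Every other $\phi_{W'}$ vanishes at $S_W$, and all of them vanish at $\emptyset$.

Let $N=\binom Kr$ and $\sigma^2=1/(64\log N)$. Under $\mathbb P_0$, the entries of $g$ are independent $\mathcal N(1/2,\sigma^2)$ variables. Under $\mathbb P_W$, subtract one from $g_W$. With probability $1-o(1)$, every entry is within $1/4$ of its mean, so the instance is valid. Otherwise, define the answers by (2) anyway.

On this event, under $\mathbb P_0$, every subset has $f(S)\ge f(\emptyset)-\varepsilon/4$. Under $\mathbb P_W$, we have $f(S_W)\le f(\emptyset)-2\varepsilon$. After running the method, use two more trainings to test whether $f(\hat S)\le f(\emptyset)-\varepsilon$. For every $W$, this test shows that the laws of the transcript under $\mathbb P_0$ and $\mathbb P_W$ have total variation distance at least $2/3-o(1)$.

By (2), each answer is a known linear measurement of $g$. Orthonormalize the measurement vectors as they are chosen, obtaining $a_1,\dots,a_{n+2}$, with $a_l=0$ for a redundant query. Given the past, each new measurement is Gaussian with variance $\sigma^2$. Its means under the two laws differ by $a_l(W)$. The chain rule for the transcripts gives
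$$\sum_W\mathrm{KL}(\mathbb P_0\|\mathbb P_W)=\frac1{2\sigma^2}\,\mathbb E_0\sum_l\sum_Wa_l(W)^2\le\frac{n+2}{2\sigma^2}.$$
By Pinsker's inequality, each term on the left is at least $1/2$ for large $k$. Hence $n+2\ge N/(64\log N)$, which proves (a).

**(b)** Exhaustive training costs at most $k^\alpha$. For the other bound, give the target weight $1$ and source $i$ weight $y_i$, and let $F(y)=(w-\beta)^\top(w-\beta)$ be the resulting loss.

This function is analytic and uniformly bounded on the complex polydisc $|y_i|\le1/(2k\kappa)$. Its Taylor coefficients at zero up to order $d$ can therefore be found to any accuracy by forward differences with a small step. This takes $\binom{k+d}d\le(k+1)^d$ weighted trainings.

Fix a nonempty $S$, and let $\bar\Sigma$ and $\bar b$ be the averages of $\Sigma_i$ and $\Sigma_i\beta_i$ over $S$. At $y=\mathbf 1_S/(\zeta|S|)$, the trained model is
$$w=(\zeta\Sigma_0+\bar\Sigma)^{-1}(\zeta\Sigma_0\beta_0+\bar b).$$
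The inverse has norm at most the reciprocal of the distance from $\zeta$ to $[-\kappa,-1/4]$. Substitute
$$\zeta=-\frac14+\frac{\kappa(1-u)^2}{4u}.$$
This maps the unit disc onto the complement of $[-\kappa-1/4,-1/4]$ in the Riemann sphere. The loss becomes an analytic function $F_S(u)$ on the disc. Since $1/\zeta$ vanishes at $u=0$, the coefficients of $F_S$ up to order $d$ are determined by those of $F$ up to order $d$.

Put $\rho=e^{-1/(4\sqrt\kappa)}$. The circle $|u|=\rho$ maps to an ellipse whose distance from the removed segment is $\kappa\sinh^2(1/(8\sqrt\kappa))\ge1/64$. On this circle, $|w|=O(\kappa)$ and $|F_S|=O(\kappa^2)$.

The value $f(S)$ is attained at $\zeta=1/|S|$, which corresponds to some $u\in(0,\rho^2]$. By Cauchy's estimate, truncating at order $d$ has error $O(\kappa^{5/2}\rho^d)$ there. For $d=\lceil C\sqrt\kappa\log(\kappa/\varepsilon)\rceil$, we thus predict every $f(S)$ to within $\varepsilon/2$. The subset of size $\alpha$ with the smallest prediction is then $\varepsilon$-optimal. ∎
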